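# Large steps in the transient phase of the random walk Metropolis algorithm: The annealing limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Random Walk Metropolis algorithm on $\mathbb R^n$ with Gaussian proposals of variance $\ell^2/n$, started far from equilibrium. For product targets, Jourdain, Lelièvre and Miasojedow (*Bernoulli* **20** (2014) 1930–1978) analysed its nonlinear diffusion limit and recommended an acceptance rate between $1/4$ and $1/3$. We show that, out of equilibrium, $\ell$ also sets a temperature, and that for large $\ell$ the unmodified algorithm performs simulated annealing. The chain passes through the tempered versions of the target, following a universal cooling law. The potential need not be separable or convex: the main assumption is that no metastable state has a free energy close to the equilibrium one. Under a weak logarithmic Sobolev inequality, convergence in total variation takes $O(n\ln n)$ iterations, even in the presence of exponentially deep traps.

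We deduce that no acceptance rate is universally valid in the transient phase. For every $\alpha>0$, there is a smooth unimodal target on which every step size rule with acceptance probability at least $\alpha$ needs exponentially many iterations from an overdispersed start, whereas a large constant $\ell$ needs $O(n\ln n)$.

## 1. Introduction

The Random Walk Metropolis (RWM) algorithm [16] samples a density proportional to $e^{-U}$ on $\mathbb R^n$ using only evaluations of $U$. From the current state $x$, it proposes $y=x+\sigma G$, where $G$ is a standard Gaussian vector, and moves to $y$ with probability $1\wedge e^{U(x)-U(y)}$. The step size $\sigma$ is its only parameter.

The classical rule for choosing $\sigma$ is due to Roberts, Gelman and Gilks [17]. They suppose that (i) $U(x)=\sum_iV(x_i)$, and (ii) the chain starts at equilibrium. With $\sigma^2=\ell^2/n$, each component then converges to a Langevin diffusion. Only the speed of this diffusion depends on $\ell$, and it is largest when the acceptance rate is $0.234$. Assumption (i) has since been weakened [21], and other optimal rates have been found for some targets [4, 19]. For well-conditioned log-concave targets, $O(n\ln n)$ iterations suffice from a suitable Gaussian start, whatever the value of $\ell$ [1].

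Assumption (ii) was removed in [8] for Gaussian targets, in [13] for product targets, and in [15] for perturbations of Gaussian measures. In [13], the limit is
$$dX_t=\Gamma^{1/2}\,dW_t-\mathcal G\,V'(X_t)\,dt,\tag{1}$$
where $\Gamma$ and $\mathcal G$ are explicit functions of $\ell$, $\mathbb E[V'(X_t)^2]$ and $\mathbb E[V''(X_t)]$. In [12], Jourdain, Lelièvre and Miasojedow prove that (1) converges exponentially fast under a logarithmic Sobolev inequality. Optimizing their bound on the rate leads them to a constant acceptance rate between $1/4$ and $1/3$. They also point out that (1) is not a time change of the Langevin diffusion associated with the target.

This article starts from that last observation. Equation (1) is a time change of a Langevin diffusion at another inverse temperature, $2\mathcal G/\Gamma$, which depends on $\ell$. The step size therefore determines the route to equilibrium as well as the speed. Our results are as follows.

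In Section 2, we extend the diffusion limit to a rotation invariant class of potentials, without product structure or convexity.

Section 3 contains the main result, Theorem 2. For large $\ell$, the chain quickly thermalizes at a high temperature, and then moves along the family $\pi_\beta\propto e^{-\beta U}$. After $ns$ accepted moves, its inverse temperature obeys, up to a small error,
$$\frac{d}{ds}E_n(\beta)=-\frac2\beta+\frac2{2-\beta},\tag{2}$$
where $E_n(\beta)$ is the mean energy per coordinate under $\pi_\beta$. The acceptance rule and the step size remain constant throughout. The theorem holds uniformly in the temperature of the target, down to zero temperature.

In Section 4, we prove convergence in total variation after $O(n\ln n)$ iterations (Theorem 3). We then show that keeping the acceptance probability above any prescribed level can cost a factor exponential in $n$ (Theorem 4). The large steps do not jump over the traps: their length is about $\ell$, whereas the traps have size of order $\sqrt n$.

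Several ingredients come from elsewhere. Simulated annealing [14] and its diffusion limit [9] rely on a temperature imposed by the user. Huang, Mohanty, Rajaraman and Wu [11] showed that weak functional inequalities along the tempering path allow annealing to sample despite slow worst-case mixing, and our assumptions are in the same spirit. The ratio $\Delta U/|\nabla U|^2$ is known in physics as a configurational inverse temperature [18]. An equipartition of energy was observed for noisy evolution strategies on quadratic functions in [5]. We know of no earlier result showing that a time-homogeneous RWM chain anneals.

## 2. Scaling limit and effective temperature

### 2.1. The RWM algorithm and the convergence result

Throughout the paper, $U=U_n$ is a $C^3$ function on $\mathbb R^n$, normalized by $\min U=0$. We assume that, for some $M\ge1$ independent of $n$ and for all $x$,
$$\|\nabla^2U(x)\|\le M,\qquad|\nabla\Delta U(x)|\le M\sqrt n,\qquad x\cdot\nabla U(x)\ge\frac{|x|^2}M-Mn.\tag{3}$$
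Here $\|\cdot\|$ is the operator norm. For product targets, the first two conditions are those of [12, 13]. Set
$$a(x)=\frac{|\nabla U(x)|^2}n,\qquad b(x)=\frac{\Delta U(x)}n,\qquad E(x)=\frac{U(x)}n,\qquad q(x)=\frac{|x|^2}n,$$
and write $a[\psi],b[\psi],E[\psi],q[\psi]$ for their means under a probability measure $\psi$. The functions $\sqrt a$, $b$ and $\sqrt E$ are $M/\sqrt n$-Lipschitz, the last one because $|\nabla U|^2\le2MU$.

Let $\pi_\beta\propto e^{-\beta U}$. The target is $\pi_{\beta_\star}$, and the acceptance function is $w(z)=1\wedge e^{-\beta_\star z}$. We allow $\beta_\star=\infty$, with $w=1_{(-\infty,0]}$. The algorithm is
$$X_{k+1}=X_k+\sigma G_{k+1}1_{\mathcal A_{k+1}},\qquad X_0=x_0,\qquad\sigma=\ell/\sqrt n,\tag{4}$$
where the $G_k$ are independent standard Gaussian vectors, and $\mathcal A_{k+1}$ has conditional probability $w(U(X_k+\sigma G_{k+1})-U(X_k))$. Let $N_j$ be the iteration of the $j$th accepted move, and let $\hat X_j=X_{N_j}$.

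For $a>0$, $b\in\mathbb R$ and $Z\sim\mathcal N(\ell^2b/2,\ell^2a)$, define the following functions of $(a,b,\ell)$:
$$\operatorname{acc}=\mathbb E[w(Z)],\qquad m=\frac{\mathbb E[Zw(Z)]}{\mathbb E[w(Z)]},\qquad B=\frac ba-\frac{2m}{\ell^2a}.\tag{5}$$
They are the limiting acceptance rate, the mean energy change in an accepted move, and the *effective inverse temperature*. Since $1_{(-\infty,0]}\le w\le1$, they are locally Lipschitz in $(a,b)$, uniformly in $\beta_\star$. For $\beta_\star=1$, one has $B=2\mathcal G/\Gamma$.

Consider the equation on $\mathbb R^n$
$$dY_t=dW_t-\tfrac12B_t\nabla U(Y_t)\,dt,\qquad B_t=B(a[\psi_t],b[\psi_t],\ell),\qquad Y_0=x_0,\tag{6}$$
where $\psi_t$ is the law of $Y_t$. A contraction argument on the function $t\mapsto B_t$ gives a unique solution, which continues as long as $a[\psi_t]$ stays in a compact subset of $(0,\infty)$.

Once $(B_t)$ is fixed, the Euler scheme for (6) on $[0,T]$ is a Lipschitz function of its standard Gaussian inputs, with constant $\sqrt Te^{MT\sup|B_t|/2}$. Passing to the limit gives the following property.

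**(P)** For $t\le T$, the law $\psi_t$ satisfies a Poincaré inequality and Gaussian concentration for Lipschitz functions, with constants depending only on $M$, $T$ and $\sup_{t\le T}|B_t|$.

**Theorem 1.** *Fix $\ell,T>0$ and $A>1$. Suppose that $a[\psi_t]\in[1/A,A]$ on $[0,T_n]$, where $T_n\le T$, and let $j_n=\lfloor T_n/\sigma^2\rfloor$. Then (4) and (6) can be coupled so that*
$$\max_{j\le j_n}\frac{|\hat X_j-Y_{j\sigma^2}|}{\sqrt n}\longrightarrow0\quad\text{in probability}.$$
*Moreover, $\mathbb P(N_{j_n}\le Cn)\to1$ for some $C=C(M,\ell,T,A)$. Both limits are uniform in $x_0$ and $\beta_\star$.*

The proof is in Appendix A.

### 2.2. A formal derivation of the cooling law

The properties of $B$ that we need are proved in Appendix B.

**Lemma 1.** (i) *One has $0\le B\le2\beta_\star$. If $b\le\beta_\star a$, then $m\le0$ and*
$$\frac{b^+}a\le B\le\frac{b^+}a+\frac2{\ell\sqrt a}.\tag{7}$$

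(ii) *Fix $a_0>0$ and $0<\beta_-<\beta_+<\infty$. As $\ell\to\infty$, one has $m+g(b/a)\to0$, uniformly over $a\ge a_0$, $b/a\in[\beta_-,\beta_+]$ and $\beta_\star\ge\beta_+$, where*
$$g(\beta)=\frac2\beta-\frac2{2\beta_\star-\beta}.\tag{8}$$

(iii) *Let $\beta_\star=1$. For each $\alpha>0$, there is $\delta>0$ such that $B\ge(1+\delta)b/a$ whenever $0<b\le a/3$ and $\operatorname{acc}\ge\alpha$.*

Here is the heuristic picture. For large $\ell$ and $0<b<\beta_\star a$, a typical proposal raises $U$ by about $\ell^2b/2$ and is rejected. The accepted proposals change $U$ by an amount of order one only. Thus $n$ accepted moves change the energy per coordinate by $O(1)$, while the coordinates diffuse for a time $\ell^2$. The system has time to maximize its entropy at almost constant energy, so it should stay close to some $\pi_\beta$. Integration by parts gives $b[\pi_\beta]/a[\pi_\beta]=\beta$. By Lemma 1(ii), each accepted move should then lower $U$ by $g(\beta)$ on average, which is (2) when $\beta_\star=1$.

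## 3. The annealing limit

Write $\pi_\beta=e^{-\beta U-n\phi_n(\beta)}$ and $E_n(\beta)=E[\pi_\beta]=-\phi_n'(\beta)$. By (3), a minimizer $x_*$ of $U$ satisfies $|x_*|\le M\sqrt n$. Integrating the last condition in (3) from $x/2$ to $x$ gives the lower bound in
$$\frac{3|x|^2}{8M}-Mn\le U(x)\le\frac M2|x-x_*|^2.\tag{9}$$
Hence $\phi_n$ is bounded on compact subsets of $(0,\infty)$, uniformly in $n$. By (3) and (9), the quantities $1+q[\psi]$, $1+E[\psi]$ and $1+a[\psi]$ are comparable, with constants depending only on $M$. The identity $\beta\int x\cdot\nabla U\,d\pi_\beta=n$ then yields
$$E_n(\beta)\le C(1+1/\beta),\qquad1/\beta\le C(1+E_n(\beta)).\tag{10}$$
The function $E_n$ is a decreasing diffeomorphism of $(0,\infty)$.

For a density $\psi$, let $S[\psi]=-\frac1n\int\psi\ln\psi$ and $J[\psi]=\frac1n\int|\nabla\psi|^2/\psi$. We shall use the classical bounds $S\le\frac12\ln(2\pi eq)$ and $J\ge1/q$. With $H$ the relative entropy and $I$ the relative Fisher information, set
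$$h_\beta[\psi]=\frac{H(\psi|\pi_\beta)}n=\beta E-S+\phi_n(\beta),\qquad i_\beta[\psi]=\frac{I(\psi|\pi_\beta)}n=J-2\beta b+\beta^2a.\tag{11}$$
The last formula also defines $i_0$. Since $\partial_\beta h_\beta=E[\psi]-E_n(\beta)$, the function $\beta\mapsto h_\beta[\psi]$ is minimal at $\hat\beta[\psi]=E_n^{-1}(E[\psi])$. Its minimum
$$D[\psi]=h_{\hat\beta[\psi]}[\psi]$$
measures the distance from $\psi$ to the family $(\pi_\beta)$.

### 3.1. Metastable states

Annealing can be trapped at a first-order phase transition, so some assumption on the landscape is required.

**Definition 1.** A *metastable state* at inverse temperature $\beta>0$, with *excess free energy* $h\in(0,\infty)$, is a sequence of densities $\psi^n$, defined along a subsequence of dimensions, such that $q[\psi^n]$ is bounded, the Poincaré constant of $\psi^n$ is $o(n)$, and
$$i_\beta[\psi^n]\to0,\qquad h_\beta[\psi^n]\to h.$$

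The condition on the Poincaré constant excludes mixtures of macroscopically distinct states. Our assumption, for a given $\beta_+<\infty$, is the following.

**H($\beta_+$).** *There are $\beta_0,r>0$ such that every metastable state with $\beta\le\beta_+$ satisfies $\beta>\beta_0$ and $h>r$.*

Metastable states are therefore allowed, in any number. They must disappear at high temperature, and their free energy must stay away from that of equilibrium.

In the following examples, $V$ has bounded second and third derivatives, and is the sum of a uniformly convex function and a bounded Lipschitz function. Up to an additive constant, both potentials satisfy (3).

**Proposition 1.** (i) *Let $U=\sum_iV(x_i)+\sum_{i\sim j}V_{ij}(x_i,x_j)$, with nearest-neighbour interactions on a cube of $\mathbb Z^d$ having $n$ sites. Suppose that the $V_{ij}$ and their first three derivatives are uniformly bounded. Then there is no metastable state at any temperature. This includes product targets.*

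(ii) *Let $U=\sum_iV(x_i)-\frac1{2n}|\sum_i\varphi(x_i)|^2$, where $\varphi:\mathbb R\to\mathbb R^d$ and its first three derivatives are bounded. Set*
$$\mathcal F_\beta(\zeta)=\frac\beta2|\zeta|^2-\ln\int_{\mathbb R}e^{-\beta V+\beta\zeta\cdot\varphi}.$$
*Every metastable state has $h=\mathcal F_\beta(\zeta)-\min\mathcal F_\beta$ for some critical point $\zeta$. In particular, H($\beta_+$) holds if, for some $r>0$ and all $\beta\le\beta_+$, no critical value of $\mathcal F_\beta$ lies in $(\min\mathcal F_\beta,\min\mathcal F_\beta+r]$.*

The proof is in Appendix C. The assumption will be used through the next lemma.

**Lemma 2.** *Assume H($\beta_+$). For all $Q,\delta>0$, there is $\kappa>0$ such that the following holds for each $P<\infty$ and all sufficiently large $n$. Let $\psi$ have Poincaré constant at most $P$, with $q[\psi]\le Q$, $S[\psi]\ge-Q$ and $D[\psi]\ge\delta$. Let $\beta\in[0,\beta_+]$. If $\beta\le\beta_0$ or $h_\beta[\psi]\le r$, then $i_\beta[\psi]\ge\kappa$.*

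*Proof.* Otherwise, there are counterexamples $(\psi^j,\beta^j)$, in dimensions $n_j\to\infty$, with Poincaré constants at most $n_j/j$ and $i_{\beta^j}[\psi^j]\le1/j$. We may suppose that $\beta^j\to\beta$, and that the same alternative holds for every $j$. Since
$$\sqrt{i_{\beta^j}}\ge\sqrt J-\beta^j\sqrt a\ge Q^{-1/2}-C\beta^j,$$
we have $\beta>0$. Near $\beta$, both $\sqrt{i_\beta[\psi^j]}$ and $h_\beta[\psi^j]$ are Lipschitz in the inverse temperature, uniformly in $j$. Hence $i_\beta[\psi^j]\to0$. By (11), $h_\beta[\psi^j]$ is bounded, and it is at least $\delta$. A subsequence is therefore a metastable state with $\beta\le\beta_0$ or $h\le r$, a contradiction. $\square$

The next lemma shows that $b/a$ is close to $\hat\beta$ whenever $D$ is small. It uses no functional inequality.

**Lemma 3.** *If $q[\psi]\le Q$, $\beta\le\beta_+$ and $h_\beta[\psi]\le1$, then*
$$\big|\beta a[\psi]-b[\psi]\big|+\Big|\frac\beta n\int x\cdot\nabla U\,\psi-1\Big|\le C(M,Q,\beta_+)\sqrt{h_\beta[\psi]}.$$

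*Proof.* Let $v(x)$ be either $\nabla U(x)$ or $x$. For $|\theta|\le1/(2M)$, the map $T=\mathrm{id}+\theta v$ is a diffeomorphism. A change of variables and a Taylor expansion give
$$\begin{aligned}0\le h_\beta[T_\#\psi]&=h_\beta[\psi]+\frac1n\int\big(\beta(U\circ T-U)-\ln\det\nabla T\big)\psi\\&\le h_\beta[\psi]+\frac\theta n\int(\beta v\cdot\nabla U-\operatorname{div}v)\,\psi+C\theta^2.\end{aligned}$$
Optimize in $\theta$. $\square$

### 3.2. Convergence to the annealing path

**Theorem 2.** *Assume H($\beta_+$), and let $0<\beta_1<\beta_+$. Decrease $\beta_0$, if necessary, so that $\beta_0<\beta_1$. There is $R_0$ such that, for all $R\ge R_0$ and $\varepsilon\in(0,1)$, there are $\ell_0$ and $\bar s$ with the following property.*

*Fix $\ell\ge\ell_0$. For all large $n$, all $\beta_\star\in[\beta_+,\infty]$ and all $x_0$ with $R_0\le|x_0|/\sqrt n\le R$, there is an increasing $C^1$ function $\beta(s)$ on an interval $[s_0,s_1]$, with*
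$$s_0\le\varepsilon,\qquad s_1\le\bar s,\qquad\beta(s_0)\le\beta_0,\qquad\beta(s_1)=\beta_1,$$
*such that:*

(i) *$\big|\frac d{ds}E_n(\beta(s))+g(\beta(s))\big|\le\varepsilon$ on $[s_0,s_1]$;*

(ii) *$\sup_{s\in[s_0,s_1]}|E(\hat X_{\lfloor ns\rfloor})-E_n(\beta(s))|\to0$ in probability;*

(iii) *uniformly over $s\in[s_0,s_1]$ and Borel sets $A$,*
$$\mathbb P(\hat X_{\lfloor ns\rfloor}\in A)\le e^{\varepsilon n}\pi_{\beta(s)}(A)+o(1);$$

(iv) *$\mathbb P(N_{\lfloor ns_1\rfloor}\le C_\ell n)\to1$, for a constant $C_\ell$.*

*The limits and $C_\ell$ are uniform in $x_0$ and $\beta_\star$.*

**Remark 1.** By (iii), the chain avoids the large deviations of $\pi_{\beta(s)}$. For a product target, for example, Sanov's theorem shows that the empirical distribution of its coordinates is close to the law proportional to $e^{-\beta(s)V}$.

**Remark 2.** In terms of the specific heat $c_n=-\beta^2E_n'$, the limiting cooling law is
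$$c_n(\beta)\frac{d\ln\beta}{ds}=-\frac d{ds}S[\pi_\beta]=\frac{4(\beta_\star-\beta)}{2\beta_\star-\beta}.$$
The chain thus cools more slowly where the specific heat is large, as advised in [14]. For $\beta_\star=\infty$, each accepted move removes two units of entropy, whatever the potential. This resembles the constant rate of compression in nested sampling [20].

*Proof of Theorem 2.* In Steps 1–3, the constants $c,C,Q$ do not depend on $n,\ell,x_0,\beta_\star$, or on a small parameter $\delta$. We choose $\delta$ first, then $\kappa$ from Lemma 2, then $\ell$, and finally $n$. Let $\bar E$ be a constant with $E(x_0)<\bar E$ for all admissible $x_0$. All functionals are evaluated at $\psi_t$.

The Fokker–Planck equation for (6) gives, for almost every $t>0$,
$$\dot E=\frac{b-B_ta}2=\frac m{\ell^2},\qquad\dot S=\frac{J-B_tb}2=\frac12i_{B_t}+B_t\dot E,\qquad\dot D=\hat\beta\dot E-\dot S.\tag{12}$$
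Suppose that $b\le\beta_\star a$ and $c\le a\le C$. Then $B_t$ and $\dot E$ are bounded. By (7), $|\dot E|\le C/\ell$ if $b\ge0$, and $B_t\le C/\ell$ if $b<0$. In both cases $B_t|\dot E|\le C/\ell$, so that
$$\dot E\le0,\qquad\dot S\ge\frac12i_{B_t}-\frac C\ell,\qquad\dot D\le-\frac12i_{B_t}+\frac C\ell.\tag{13}$$

*Step 1: The entropy becomes large.* Large entropy forces large $q$, and hence large $a$ and $E$. By (10), we can choose $S_0\ge1$ such that
$$S[\psi]\ge S_0-1\quad\Longrightarrow\quad a[\psi]\ge1\vee\frac{2M}{\beta_0}\ \text{ and }\ E[\psi]\ge E_n(\beta_0)+1.\tag{14}$$
Let $t_1=e^{2S_0+1}$ and $A_1=M^2t_1\vee(2M/\beta_0)$. Choose $R_0$ so that $a[\psi]>A_1$ whenever $\sqrt{q[\psi]}\ge R_0-2\sqrt{t_1}$. Take $\ell\ge2\sqrt{t_1}$.

As long as $a\ge A_1$, Lemma 1(i) gives $\dot E\le0$ and $B_t\sqrt a\le2/\sqrt{t_1}$. For $t\le t_1$, this implies $\mathbb E|Y_t-x_0|^2\le4t_1n$. Thus $a>A_1$ on the whole of $[0,t_1]$. Girsanov's theorem yields
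$$\frac12\ln t_1-S[\psi_{t_1}]\le\frac1nH\big(\psi_{t_1}\,|\,\mathcal N(x_0,t_1\mathrm{Id})\big)\le\frac18\int_0^{t_1}B_t^2a\,dt\le\frac12.$$
Therefore $S[\psi_{t_1}]\ge S_0$, and $D[\psi_{t_1}]\le h_1[\psi_{t_1}]\le C$.

*Step 2: Thermalization at high temperature.* As long as $S\ge S_0-1$, (14) gives $b/a\le\beta_0/2$. The energy stays below $\bar E$, (13) applies, and $B_t\le\beta_0$ for $\ell\ge4/\beta_0$. Since $\dot S\ge-C/\ell$, this regime lasts at least until $t_1+\ell/C$.

On this interval, (P), Lemma 2 and (13) show that $\dot D\le-\kappa/4$ whenever $D\ge\delta$, provided that $\ell$ and then $n$ are large. For large $\ell$, there is therefore a time $t_2\le t_1+4C/\kappa$ at which
$$D\le\delta,\qquad E\ge E_n(\beta_0)+1.$$

*Step 3: Slow cooling.* Let $t_3$ be the first time after $t_2$ at which $D=2\delta$, or $\hat\beta=\beta_1$, or $E=\bar E$. On $[t_2,t_3]$, (10) and (11) give
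$$c\le\hat\beta\le\beta_1,\qquad q\le Q,\qquad S\ge\phi_n(\beta_1)-1\ge-Q.$$
For small $\delta$, Lemma 3 gives first $\hat\beta\sqrt{qa}\ge1/2$, so that $a\ge c$, and then $|b/a-\hat\beta|\le C\sqrt\delta$. In particular, $b/a$ stays in a fixed compact subset of $(0,\beta_+)$. Hence (13) holds, and by (7),
$$|B_t-\hat\beta|\le C(\sqrt\delta+1/\ell).\tag{15}$$

Let $g_1=2/\beta_1-2/(2\beta_+-\beta_1)>0$, so that $g(\hat\beta)\ge g_1$. For small $\delta$ and large $\ell$, Lemma 1(ii) and (12) imply
$$|\ell^2\dot E+g(\hat\beta)|\le\varepsilon\wedge(g_1/2).\tag{16}$$
Thus $E$ decreases strictly, $\hat\beta$ increases, and $t_3-t_2\le2\bar E\ell^2/g_1$. In particular, (P) applies up to $t_3$, with constants independent of $n$.

By (15), we may also ensure that $B_t\le\beta_+$ and
$$h_{B_t}\le2\delta+C(\sqrt\delta+1/\ell)\le r.$$
Lemma 2 and (13) again give $\dot D\le-\kappa/4$ whenever $D\ge\delta$. Consequently $D\le\delta$ on $[t_2,t_3]$, and $\hat\beta=\beta_1$ at time $t_3$.

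Set $s_0=(t_2+1)/\ell^2$, $s_1=t_3/\ell^2$ and $\beta(s)=\hat\beta[\psi_{\ell^2s}]$. Since $|\dot E|\le C/\ell^2$ on $[t_2,t_3]$, for large $\ell$ we have $s_0<s_1$, $\beta(s_0)\le\beta_0$ and $s_0\le\varepsilon$. Assertion (i) is (16). On $[0,t_3]$, we have shown that $c\le a\le C$, so Theorem 1 applies. It gives (iv). Combined with the concentration of $\sqrt{E(Y_t)}$ given by (P), it also gives (ii).

*Step 4: Proof of* (iii). Constants may now depend on $\ell$. Choose $\eta=\eta_n\to0$ so slowly that $\eta^2\sqrt n\to\infty$ and the normalized error in Theorem 1 is at most $\eta^2$ with probability tending to one. Put
$$j=\lfloor ns\rfloor,\qquad k=\lceil n\eta\rceil,\qquad t=(j-k)\sigma^2,\qquad\beta=\beta(s).$$
For large $n$, we have $t\ge t_2$ and
$$h_\beta[\psi_t]\le\delta+\beta_1|E[\psi_t]-E_n(\beta)|=\delta+o(1).$$
Hence $\int\psi_t\ln^+(\psi_t/\pi_\beta)\le2\delta n$. By Markov's inequality, the set
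$$\{\psi_t\le e^{8\delta n}\pi_\beta\}\cap\{q\le4Q\}$$
has $\psi_t$-probability at least $1/2$. Let $\psi'$ be $\psi_t$ conditioned on this set, so that $\psi'\le2e^{8\delta n}\pi_\beta$.

By (P) and the Cauchy–Schwarz inequality, the means of a $1$-Lipschitz function under $\psi_t$ and $\psi'$ differ by at most $C$. Kantorovich duality and Theorem 1 then provide $Y'\sim\psi'$ with $|\hat X_{j-k}-Y'|\le2\eta^2\sqrt n$ with probability tending to one. We may take $Y'$ conditionally independent of the future of the chain, given $\hat X_{j-k}$.

Let $\gamma_v$ be the density of $\mathcal N(0,v\,\mathrm{Id})$. With probability tending to one, $|\hat X_j-\hat X_{j-k}|\le\eta^{1/3}\sqrt n$, and the chain remains in the set $\Omega$ of Appendix A. On that set, the transition density of $\hat X$ is at most $C\gamma_{\sigma^2}$. Therefore
$$\mathbb P(\hat X_j\in A)\le o(1)+C^k\,\mathbb E\int_A\gamma_{k\sigma^2}(y-\hat X_{j-k})\,1_{\mathcal E}\,dy,$$
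where $\mathcal E$ stands for the conditions $|y-\hat X_{j-k}|\le\eta^{1/3}\sqrt n$ and $|\hat X_{j-k}-Y'|\le2\eta^2\sqrt n$. Under these conditions,
$$\gamma_{k\sigma^2}(y-\hat X_{j-k})\le e^{C\eta n}\gamma_{k\sigma^2}(y-Y'),\qquad\pi_\beta(Y')\le e^{C\eta^{1/3}n}\pi_\beta(y).$$
It follows that
$$\mathbb P(\hat X_j\in A)\le o(1)+e^{o(n)}\int_A\pi_\beta(y)\,\mathbb E\Big[\frac{\gamma_{k\sigma^2}(y-Y')}{\pi_\beta(Y')}\Big]dy\le o(1)+e^{8\delta n+o(n)}\pi_\beta(A).$$
Choosing $\delta<\varepsilon/8$ completes the proof. $\square$

For a potential with several wells, the rate of convergence in [12] involves a logarithmic Sobolev constant which is exponentially small in $\beta_\star$. With large steps, the time needed to reach low energy does not depend on $\beta_\star$.

**Corollary 1.** *In the setting of Proposition 1*(i)*, for every $\varepsilon>0$ there are $\beta_+$ and $R_0$ with the following property. For $R\ge R_0$ and sufficiently large fixed $\ell$, the chain visits $\{U\le\varepsilon n\}$ within $C_\ell n$ iterations with probability tending to one, uniformly over $\beta_\star\in[\beta_+,\infty]$ and $R_0\le|x_0|/\sqrt n\le R$.*

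In particular, the greedy algorithm $\beta_\star=\infty$, which never accepts an uphill move, finds an approximate global minimum.

*Proof.* For $\beta>1$, the convexity of $\phi_n$ and (9) give
$$(\beta-1)E_n(\beta)\le\phi_n(1)-\phi_n(\beta)\le C+\tfrac12\ln\beta.$$
Choose $\beta_1$ with $\sup_nE_n(\beta_1)\le\varepsilon/2$, set $\beta_+=2\beta_1$, and apply Theorem 2(ii) and (iv). $\square$

## 4. Consequences for the choice of the step size

From now on, $\beta_\star=1$ and $\pi=\pi_1$. We write $\operatorname{Ent}_\mu f=\mu(f\ln f)-\mu(f)\ln\mu(f)$, and note that $\operatorname{Ent}_\mu f\le\|f\|_\infty$. We also use a standard consequence of the variational formula for entropy: if $F-\mu(F)$ is sub-Gaussian under $\mu$ with variance proxy $v$, then
$$|\nu(F)-\mu(F)|^2\le2vH(\nu|\mu).\tag{17}$$

### 4.1. Convergence in total variation

We say that $\pi$ satisfies a *weak logarithmic Sobolev inequality* (see [6]) if there are $\rho,r>0$ such that, for all large $n$ and all bounded, positive, locally Lipschitz $f$,
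$$\operatorname{Ent}_\pi f\le\frac1{2\rho}\int\frac{|\nabla f|^2}f\,d\pi+e^{-rn}\|f\|_\infty.\tag{18}$$
Without the last term, this is the usual inequality $\mathrm{LSI}(\rho)$. The last term allows traps of exponentially small mass, as the next proposition shows. It is proved in Appendix C.

**Proposition 2.** *Inequality (18) holds in each of the following cases.*

(i) *$\pi=(1-\epsilon_n)\tilde\pi+\epsilon_n\pi'$, where $\tilde\pi$ satisfies $\mathrm{LSI}(\rho)$, $\pi'$ is any probability measure, and $\epsilon_n\le e^{-cn}$.*

(ii) *$U$ is as in Proposition 1*(ii)*, and $\mathcal F_1$ has a unique global minimizer, which is nondegenerate.*

**Theorem 3.** *Assume H(1) and (18), and let $P$ be the transition kernel of (4). There is $R_0$ such that, for every $R\ge R_0$ and every sufficiently large fixed $\ell$, there is $C_\ell$ for which*
$$\sup_{R_0\le|x_0|/\sqrt n\le R}\big\|P^{\lceil C_\ell n\ln n\rceil}(x_0,\cdot)-\pi\big\|_{\mathrm{TV}}\longrightarrow0.$$

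Theorem 2 supplies a start whose density is at most $e^{rn/2}$. Mixing from such starts is usually studied through conductance profiles [1, 7]. We use instead a discrete version of the reverse local logarithmic Sobolev inequality of [2].

*Proof. Step 1: A bounded density.* Choose $\beta_1\in(1/2,1)$ such that $(1-\beta_1)(E_n(1/2)+1)\le r/8$ for all $n$. Apply Theorem 2 with $\varepsilon=r/8$ (we may assume $r\le1$), and let $j=\lfloor ns_1\rfloor$. Since $\pi_{\beta_1}\le e^{(1-\beta_1)U}\pi$, assertions (ii) and (iii) show that the law $\mu$ of $\hat X_j$ satisfies
$$\mu(A)\le e^{rn/4}\pi(A)+o(1)\qquad\text{uniformly in }A.$$
Let $A_0$ be the positive set in a Hahn decomposition of $\mu-2e^{rn/4}\pi$. Then $\mu(A_0)\le\mu(A_0)/2+o(1)$, so $\mu(A_0)\to0$.

For each $k$, the measure $\mathbb P(N_j=k,\,X_k\in\cdot\setminus A_0)$ is at most $2e^{rn/4}\pi$, and $P$ preserves this bound. Sum over $k\le N=\lceil C_\ell n\rceil$ and use (iv). The law of $X_N$ is then within $o(1)$, in total variation, of a probability measure $f_0\pi$ with $f_0\le e^{rn/2}$.

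*Step 2: Entropy decay.* Let $p(x)$ be the acceptance probability at $x$. The event $\{\nabla U(x)\cdot G\le0\}$ has probability at least $1/2$ and is independent of $|G|$. As in [1], Jensen's inequality gives
$$p(x)\ge p_0:=\tfrac12\exp\big(-\tfrac12\ell^2\sup\|\nabla^2U\|\big).\tag{19}$$
Let $K$ be the kernel of $\hat X$, and write $K_x=K(x,\cdot)$. Then $Pf=pKf+(1-p)f$, and $K$ is reversible with respect to $p\pi$. For a bounded probability density $f$, set
$$\mathcal D(f)=\int p(x)\operatorname{Ent}_{K_x}f\;\pi(dx).$$
The convexity of $u\ln u$ gives
$$\operatorname{Ent}_\pi(Pf)\le\operatorname{Ent}_\pi f-\mathcal D(f).\tag{20}$$
Let $\Psi(u)=u\ln(u/u_0)-u+u_0\ge0$, with $u_0=\pi(Kf)$. By the invariance of $p\pi$ under $K$,
$$p_0\operatorname{Ent}_\pi f\le\int p\,\Psi(f)\,d\pi=\mathcal D(f)+\int p\,\Psi(Kf)\,d\pi\le\mathcal D(f)+\operatorname{Ent}_\pi(Kf).\tag{21}$$

The function $Kf$ is positive and locally Lipschitz. For almost every $x$,
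$$\nabla\ln Kf(x)=\nu_x(\Sigma)-K_x(\Sigma),$$
where
$$\nu_x=\frac{fK_x}{Kf(x)},\qquad\Sigma(y)=\frac{y-x}{\sigma^2}+1_{\{U(y)>U(x)\}}\nabla U(x).$$
Since $K_x\le p_0^{-1}\mathcal N(x,\sigma^2\mathrm{Id})$, the projection of $\Sigma-K_x(\Sigma)$ on any unit vector is sub-Gaussian under $K_x$, with variance proxy $C(n+|\nabla U(x)|^2)$. By (17),
$$\frac{|\nabla Kf(x)|^2}{Kf(x)}\le C\big(n+|\nabla U(x)|^2\big)\operatorname{Ent}_{K_x}f.$$
By (9), for a large constant $Q$, the integral of $n+|\nabla U|^2$ against $\pi$ over $\{q>Q\}$ is at most $e^{-rn}$. Applying (18) to $Kf$ and using (21), we obtain
$$\operatorname{Ent}_\pi f\le Cn\,\mathcal D(f)+Ce^{-rn}\|f\|_\infty.$$
The kernel $P$ does not increase the supremum norm. Hence (20) gives
$$\operatorname{Ent}_\pi(P^kf_0)\le rn\,e^{-k/(Cn)}+Ce^{-rn/2}.$$
By reversibility, $P^kf_0$ is the density of $(f_0\pi)P^k$. Pinsker's inequality concludes the proof. $\square$

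### 4.2. Comparison with the constant acceptance rate strategy

A *step size rule* replaces $\sigma$ in (4) by positive random variables $\sigma_k$, which may depend arbitrarily on the past. For such a rule, let $T_\alpha$ be the first $k$ at which the conditional probability of $\mathcal A_{k+1}$, given the past and $\sigma_k$, is less than $\alpha$.

**Theorem 4.** *For every $\alpha\in(0,1)$, there are potentials $U_n$, for $n$ even, which satisfy the assumptions of Theorem 3, have a single critical point, and satisfy $\|\nabla^2U_n\|\le2$. For every sufficiently large $R$, with $X_0\sim\mathcal N(0,R^2\mathrm{Id})$, they have the following properties.*

(i) *For every sufficiently large constant $\ell$, the total variation distance to $\pi$ after $\lceil C_\ell n\ln n\rceil$ iterations tends to zero.*

(ii) *There are $c>0$ and sets $\mathcal K_n$ such that, for all large $n$ and every step size rule, $\pi(\mathcal K_n)\le e^{-cn}$ and*
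$$\mathbb P\big(X_k\in\mathcal K_n\text{ for all }k\le e^{cn}\wedge T_\alpha\big)\ge1-e^{-cn}.$$

Part (ii) covers the strategy of [12] in which $\ell$ solves $\operatorname{acc}(a(X_k),b(X_k),\ell)=\alpha'$, for any $\alpha'>\alpha$. By (19), it also covers every constant $\ell$ with $e^{-\ell^2}\ge2\alpha$.

*Proof.* The target is a Gaussian with a fast block and a slow block, modified in a region where the slow block is much hotter than the fast one. Annealing keeps the two temperatures equal and avoids this region. With a large acceptance rate, the fast block cools first.

*Step 1: The potential.* Write $n=2d$ and $x=(y,z)\in\mathbb R^d\times\mathbb R^d$. For a small $\lambda=\lambda(\alpha)\in(0,1)$, set
$$u=|y|^2/d,\qquad v=\lambda|z|^2/d.$$
Fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$. The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,5]$, and vanishes on $[6,\infty)$. The function $\omega$ is supported in $[-1,1]$, and $\omega'\le31/32$, with equality near $0$. Define
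$$U=\frac d2F(u,v),\qquad F(u,v)=u+v-\sqrt\lambda\,\chi(u)\,\omega\Big(\frac{v-8}{\sqrt\lambda}\Big).$$
Then $\nabla U=(F_uy,\lambda F_vz)$, with $1\le F_u\le1+C\sqrt\lambda$ and $1/32\le F_v\le C$. Also $F_{uu}=O(\sqrt\lambda)$, $F_{uv}=O(1)$ and $F_{vv}=O(1/\sqrt\lambda)$, and these derivatives vanish outside $\mathcal B=\{u\le6,\ 7\le v\le9\}$. Differentiating once more,
$$\big\|\nabla^2U-\operatorname{diag}(\mathrm{Id}_d,0)\big\|\le C\sqrt\lambda.\tag{22}$$
All these constants are absolute. The origin is the only critical point, and (3) holds with $M$ depending on $\lambda$.

*Step 2: Proof of* (i). Let $U^0=d(u+v)/2$ and $\pi^0_\beta\propto e^{-\beta U^0}$. We have
$$0\le U^0-U\le\tfrac14n\sqrt\lambda\,1_{\mathcal B},\qquad|\nabla(U-U^0)|^2\le C\lambda n\,1_{\mathcal B}.$$
Under $\pi^0_\beta$, the ratio $u/v$ is that of two independent $\chi^2_d$ variables. Thus $\pi^0_\beta(u\le0.9v)\le e^{-r_0n}$ for an absolute $r_0>0$. Take $\sqrt\lambda\le r_0$. Since $u\le6v/7$ on $\mathcal B$, for $\beta\le1$ we get
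$$\pi_\beta=z_\beta^{-1}e^{\beta(U^0-U)}\pi^0_\beta,\qquad1\le z_\beta\le1+e^{-3r_0n/4}.$$
In particular $\pi\ge z_1^{-1}\pi^0_1$, and (18) follows from Proposition 2(i).

Let $(\psi^n)$ be a metastable state at some $\beta\le1$. The Gaussian measure $\pi_\beta^0$ satisfies $\mathrm{LSI}(\beta\lambda)$, so
$$\frac{H(\psi^n|\pi^0_\beta)}n\le C\beta\,\psi^n(\mathcal B)+o(1),\qquad\Big|h_\beta[\psi^n]-\frac{H(\psi^n|\pi^0_\beta)}n\Big|\le\frac{r_0}4\psi^n(\mathcal B)+o(1).$$
Since $h>0$, we must have $\liminf\psi^n(\mathcal B)>0$. The variances of $\sqrt u$ and $\sqrt v$ under $\psi^n$ tend to zero, so $\psi^n(u\le0.9v)\to1$. This implies $\liminf H(\psi^n|\pi^0_\beta)/n\ge r_0$. Consequently $\beta\ge r_0/C$ and $h\ge3r_0/4$. This proves H(1). Since $|X_0|/\sqrt n\to R$ in probability, Theorem 3 gives (i).

*Step 3: An invariant region.* Let $\mathcal K_n$ be the set where the three functions
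$$\Lambda_1=v-8,\qquad\Lambda_2=v^3-128u,\qquad\Lambda_3=3R^2-u-v$$
are positive. Its $\pi$-probability is exponentially small, because $v$ concentrates at $1$ under $\pi^0_1$. Initially, $(u,v)$ concentrates at $(R^2,\lambda R^2)$. For large $R$, all the $\Lambda_i(X_0)$ therefore exceed $1$, except with exponentially small probability.

Fix $x\in\mathcal K_n$ and a step $\sigma=\ell/\sqrt n$ whose acceptance probability at $x$ is at least $\alpha$. By (22), outside an event of probability $o(1)$ which does not depend on $\ell$,
$$U(x+\sigma G)-U(x)\ge\sigma\nabla U(x)\cdot G+\ell^2/8.$$
Since $a$ is bounded on $\mathcal K_n$, this forces $\ell\le L$ for a constant $L$. Lemma A.1 then gives $\operatorname{acc}(a(x),b(x),\ell)\ge\alpha/2$ for large $n$. Let $\delta$ be given by Lemma 1(iii) for $\alpha/2$. It does not depend on $\lambda$.

With $B=B(a(x),b(x),\ell)\in[0,2]$, define
$$\dot u=1-BF_uu,\qquad\dot v=\lambda(1-BF_vv),\qquad\dot\Lambda_i=\dot u\,\partial_u\Lambda_i+\dot v\,\partial_v\Lambda_i.$$
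Note that $a=\frac12(F_u^2u+\lambda F_v^2v)$ and, by (22), $b=\frac12+O(\sqrt\lambda)$. We claim that, for some $\eta\in(0,1)$ and $c>0$,
$$\dot\Lambda_i\ge c\quad\text{whenever }x\in\mathcal K_n\text{ and }\Lambda_i\le\eta.\tag{23}$$

- If $\Lambda_1\le\eta$ and $\eta$ is small, then $u\le5$ and $F_v=1/32$. Thus $\dot v\ge\lambda(1-18/32)$.
- If $\Lambda_2\le1$, then $u\ge3.9$, $v^3\le129u$ and $v\le3u$. Hence $b/a=(1+O(\sqrt\lambda))/u\le1/3$. For small $\lambda$, Lemma 1(iii) gives $Bu\ge1+\delta/2$, and so $-\dot u\ge Bu\,\delta/(2+\delta)$. Therefore
$$\dot\Lambda_2=3v^2\dot v-128\dot u\ge Bu\Big(\frac{128\delta}{2+\delta}-C\lambda\Big)\ge c.$$
- If $\Lambda_3\le1$ and $R$ is large, then $x\notin\mathcal B$ and $a\ge\lambda(u+v)/2\ge3b$. Thus $\dot\Lambda_3=2(Ba-b)\ge2\delta b\ge\delta$.

*Step 4: Proof of* (ii). Let $L_i=n\Lambda_i$, multiplied by a smooth, nonnegative, compactly supported function of $u+v$ which equals $1$ on $[0,4R^2]$. Then $|\nabla L_i|\le C\sqrt n$, and $L_i$ satisfies the assumptions of Lemma A.1. Let $\xi_i$ be the increment of $L_i$ in one iteration from $x$. The function $w$ is $1$-Lipschitz, so Lemma A.1 and (A.1) give, uniformly in $0<\ell\le L$,
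$$\mathbb E\xi_i=\frac{\sigma^2}2\operatorname{acc}\cdot(\Delta L_i-B\nabla U\cdot\nabla L_i)+O\Big(\frac{\ell^2}{\sqrt n}\Big)=\ell^2\big(\operatorname{acc}\cdot\dot\Lambda_i+O(n^{-1/2})\big).$$
Moreover, $|\xi_i|\le\sigma|\nabla L_i\cdot G|+C\sigma^2|G|^2$, so $\mathbb E[\xi_i^2e^{|\xi_i|}]\le C\ell^2$. By (23), for a small fixed $\theta>0$, we have $\mathbb Ee^{-\theta\xi_i}\le1$ where $\Lambda_i\le\eta$. Elsewhere in $\mathcal K_n$, this expectation is at most $C$.

Set $\Xi=\sum_{i=1}^3e^{-\theta L_i}$. While $X_k\in\mathcal K_n$ and $k<T_\alpha$, the conditional mean of $\Xi(X_{k+1})-\Xi(X_k)$ is at most $Ce^{-\theta\eta n}$. Outside $\mathcal K_n$, we have $\Xi\ge1$. On the event that all the $\Lambda_i(X_0)$ exceed $1$, optional stopping bounds the probability of exit by time $N\wedge T_\alpha$ by $C(N+1)e^{-\theta\eta n}$. This proves (ii). $\square$

### 4.3. Practical counterparts

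At equilibrium, $B=\beta_\star$ for every $\ell$, and the step size only affects the speed. In the transient phase, lowering the acceptance rate also slows the cooling relative to the diffusion. The extra cost is a constant factor in $n$, and Theorem 4 shows that the gain can be exponential. A low acceptance rate early in the burn-in therefore need not indicate bad tuning.

Two limitations should be kept in mind. First, the acceptance rate decays exponentially in $\ell^2$, so the constants $C_\ell$ can be very large. Second, we make no claim when H fails, for example at a first-order transition in a mean-field model. Our results identify the mechanism and its dependence on the dimension. They do not propose a new universal acceptance rate, which Theorem 4 rules out.

## Appendix A: Proof of Theorem 1

**Lemma A.1.** *If $\|\nabla^2f\|\le M$ and $|\nabla\Delta f|\le M\sqrt n$, then, for $\sigma=\ell/\sqrt n$,*
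$$\Big\|f(x+\sigma G)-f(x)-\sigma\nabla f(x)\cdot G-\frac{\sigma^2}2\Delta f(x)\Big\|_{L^2}\le\frac{M(\ell^2+\ell^3)}{\sqrt n}.$$

*Proof.* By the Gaussian Poincaré inequality, the variance is at most $M^2\sigma^4n$. The mean equals $\frac12\int_0^{\sigma^2}\mathbb E[\Delta f(x+W_t)-\Delta f(x)]\,dt$, whose absolute value is at most $Mn\sigma^3$. $\square$

Put $Z=U(x+\sigma G)-U(x)$ and $Z_0=\sigma\nabla U(x)\cdot G+\sigma^2\Delta U(x)/2$. The law of $Z_0$ is the one used in (5), with $(a,b)=(a(x),b(x))$. Projecting $G$ on $\nabla U(x)$ gives
$$\mathbb E[Gw(Z_0)]=-\frac\sigma2\operatorname{acc}\cdot B\,\nabla U(x).\tag{A.1}$$

*One accepted move.* Let $\Omega=\{x:1/(2A)\le a(x)\le2A\}$, and take $x\in\Omega$. Then $Z_0$ has a bounded density, and $\mathbb Ew(Z_0)\ge\mathbb P(Z_0\le0)\ge c$. Since $w$ is monotone with values in $[0,1]$, Lemma A.1 gives, for $\eta=n^{-1/3}$,
$$\mathbb E|w(Z)-w(Z_0)|\le\mathbb P(|Z-Z_0|>\eta)+\mathbb E[w(Z_0-\eta)-w(Z_0+\eta)]\le Cn^{-1/3}.$$
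Thus the acceptance probability is bounded below on $\Omega$. The densities $\varrho=w(Z)/\mathbb Ew(Z)$ and $\varrho_0=w(Z_0)/\mathbb Ew(Z_0)$, taken with respect to the law of $G$, are bounded and differ by $O(n^{-1/3})$ in $L^1$.

The noise $\hat G$ of an accepted move has density $\varrho$. Bessel's inequality and (A.1) give
$$\Big|\mathbb E\hat G+\frac\sigma2B(a(x),b(x),\ell)\nabla U(x)\Big|\le\|\varrho-\varrho_0\|_{L^2}\le Cn^{-1/6}.$$
Couple $\hat G$ maximally with a vector of density $\varrho_0$. In the latter, replace the component along $\nabla U(x)$ by an independent standard normal variable. The result $\tilde G$ is a standard Gaussian vector. All three vectors have fourth moments $O(n^2)$, so the Cauchy–Schwarz inequality gives $\mathbb E|\hat G-\tilde G|^2\le Cn^{5/6}$.

*The coupling.* Perform this construction at each accepted move, until the exit index $j_\Omega$ of $\hat X$ from $\Omega$. Afterwards, draw the $\tilde G_j$ independently. The $\tilde G_j$ are then independent standard Gaussian vectors. Using independent Brownian bridges, construct $W$ with $W_{j\sigma^2}=\sigma\sum_{i\le j}\tilde G_i$. For $j\le j_\Omega\wedge j_n$,
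$$\hat X_j=x_0+W_{j\sigma^2}-\frac{\sigma^2}2\sum_{i<j}B(a(\hat X_i),b(\hat X_i),\ell)\nabla U(\hat X_i)+\mathcal R_j.$$
Here $\mathcal R_j$ is the sum of a drift bounded by $Cn^{1/3}$ and a martingale with second moment at most $Cn^{5/6}$. By Doob's inequality, $\max_j|\mathcal R_j|=o(\sqrt n)$ in probability.

Drive (6) with $W$. We have $\|Y_t-Y_{t'}\|_{L^2}\le C\sqrt{n|t-t'|}$, and hence $|B_t-B_{t'}|\le C\sqrt{|t-t'|}$. Replacing the drift integral in (6) by its Riemann sum therefore produces a maximal error with bounded expectation. By (P) and a union bound, with probability tending to one,
$$|a(Y_t)-a[\psi_t]|+|b(Y_t)-b[\psi_t]|\le n^{-1/4}\qquad\text{for all }t=j\sigma^2\le T_n.$$
Let $d_j=|\hat X_j-Y_{j\sigma^2}|/\sqrt n$. The Lipschitz bounds on $B$, $\sqrt a$, $b$ and $\nabla U$ give
$$d_j\le\epsilon_n+C\sigma^2\sum_{i<j}d_i,\qquad j\le j_\Omega\wedge j_n,$$
where $\epsilon_n\to0$ in probability. Gronwall's lemma yields $\max_{j\le j_\Omega\wedge j_n}d_j\to0$. In particular $\hat X_{j_\Omega\wedge j_n}\in\Omega$, that is, $j_\Omega>j_n$, with probability tending to one.

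Finally, given $\hat X$, the waiting times in $\Omega$ are independent geometric variables with parameters bounded below. This gives the bound on $N_{j_n}$. $\square$

## Appendix B: Proof of Lemma 1

The number $m$ is the mean of the probability density proportional to
$$w(z)\exp\Big(\frac{bz}{2a}-\frac{z^2}{2\ell^2a}\Big).\tag{B.1}$$

(i) Since $w$ is nonincreasing, $m\le\mathbb EZ$, which means $B\ge0$. For finite $\beta_\star$, Gaussian integration by parts gives $B=-2\mathbb Ew'(Z)/\mathbb Ew(Z)\le2\beta_\star$. If $b\le\beta_\star a$, the value of (B.1) at $z>0$ is at most its value at $-z$. Thus $m\le0$ and $B\ge b/a$. The upper bound in (7) follows from
$$m\ge\mathbb E[Z\,|\,Z\le0]\ge-\ell^2b^-/2-\ell\sqrt a.$$

(ii) Put $\beta=b/a$. On the stated range, (B.1) is bounded by $e^{-\beta_-|z|/2}$. It converges to $e^{\beta z/2}$ for $z<0$, and to $e^{-(\beta_\star-\beta/2)z}$ for $z>0$. The convergence is locally uniform in $z$ and uniform in the parameters. The limiting density has mean $1/(\beta_\star-\beta/2)-2/\beta=-g(\beta)$.

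(iii) Let $p=\ell b/(2\sqrt a)$ and $v=\ell\sqrt a$, so that $v\ge6p$ and $Z=vT$ with $T\sim\mathcal N(p,1)$. With $\Phi$ the normal distribution function,
$$\alpha\le\operatorname{acc}\le\mathbb Ee^{-2pT^+}=2\Phi(-p).$$
Hence $p\le p_*$ for some $p_*=p_*(\alpha)$. Moreover, $Ba/b-1=-m/(pv)$, and $m/v$ is the mean of the density proportional to $e^{pt-t^2/2-vt^+}$. This mean decreases with $v$. Denote its value at $v=6p$ by $-\eta(p)$. The function $\eta$ is continuous. It is positive, by the comparison of $t$ and $-t$ used in (i), and a first-order expansion gives $\eta(p)/p\to2$ as $p\to0$. We may take $\delta=\inf_{0<p\le p_*}\eta(p)/p>0$. $\square$

## Appendix C: Proofs of Propositions 1 and 2

We use three standard facts [2]. A $\rho$-uniformly log-concave measure on a convex set satisfies $\mathrm{LSI}(\rho)$. A bounded change of the log-density changes the constant by a bounded factor. Taking products preserves the constant.

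*Proof of Proposition 1.* (i) The argument is in the spirit of [10]. Partition the cube into boxes with sides between $L$ and $2L$. Removing the interactions between boxes gives a product measure $\pi^L$, with $|\ln(\pi_\beta/\pi^L)|\le Cn/L$.

By tensorization of entropy, $H(\psi|\pi^L)$ is at most the sum over boxes of the mean relative entropy of the conditional law of $\psi$ in the box, given the other coordinates, with respect to the corresponding factor of $\pi^L$. Replacing this factor by the conditional law under $\pi_\beta$ costs at most $CL^{d-1}$ per box. The latter conditional laws satisfy $\mathrm{LSI}(\rho_L)$, with $\rho_L$ independent of $n$ and of the conditioning. Therefore
$$h_\beta[\psi]\le\frac{i_\beta[\psi]}{2\rho_L}+\frac CL.$$
Since $L$ is arbitrary, $i_\beta[\psi^n]\to0$ implies $h_\beta[\psi^n]\to0$.

(ii) Let $\zeta_n(x)=\frac1n\sum_i\varphi(x_i)$ and $\nu_\zeta\propto e^{-\beta V+\beta\zeta\cdot\varphi}$. Under a metastable state, the variance of $\zeta_n$ tends to zero. Along a subsequence, its mean converges to some $\zeta$. Then
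$$I(\psi^n|\nu_\zeta^{\otimes n})\le2I(\psi^n|\pi_\beta)+Cn\int|\zeta_n-\zeta|^2\psi^n=o(n).$$
The logarithmic Sobolev inequality gives $H(\psi^n|\nu_\zeta^{\otimes n})=o(n)$. By Hoeffding's lemma and (17), $\zeta=\nu_\zeta(\varphi)$, that is, $\nabla\mathcal F_\beta(\zeta)=0$. A Gaussian integration computes the normalizing constant of $\pi_\beta$, and gives
$$\frac1n\ln\frac{\nu_\zeta^{\otimes n}}{\pi_\beta}=\mathcal F_\beta(\zeta)-\frac\beta2|\zeta_n-\zeta|^2+\frac1n\ln\Big[\Big(\frac{n\beta}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{-n\mathcal F_\beta}\Big].$$
By Laplace's method, $h=\mathcal F_\beta(\zeta)-\min\mathcal F_\beta$. Finally, $\nabla^2\mathcal F_\beta=\beta\,\mathrm{Id}-\beta^2\operatorname{Cov}_{\nu_\zeta}(\varphi)$ is positive definite for small $\beta$. There is thus no metastable state at high temperature. $\square$

*Proof of Proposition 2.* (i) Writing $\epsilon=\epsilon_n$, we have
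$$\operatorname{Ent}_\pi f=(1-\epsilon)\operatorname{Ent}_{\tilde\pi}f+\epsilon\operatorname{Ent}_{\pi'}f+(1-\epsilon)\tilde\pi(f)\ln\frac{\tilde\pi(f)}{\pi(f)}+\epsilon\pi'(f)\ln\frac{\pi'(f)}{\pi(f)}.$$
The last three terms sum to at most $\epsilon(2+\ln(1/\epsilon))\|f\|_\infty$. For the first term, use $\mathrm{LSI}(\rho)$ and $(1-\epsilon)\tilde\pi\le\pi$.

(ii) We follow the decomposition of [3]. By the same Gaussian integration, $\pi=\int\nu_\zeta^{\otimes n}\,\mu_n(d\zeta)$ with $\mu_n\propto e^{-n\mathcal F_1}$. Condition $\mu_n$ on a small ball around the minimizer, on which $\mathcal F_1$ is uniformly convex. This removes an exponentially small mass, and gives a measure $\tilde\mu_n$ satisfying $\mathrm{LSI}(cn)$.

Let $\tilde\pi$ be the corresponding mixture, and let $\bar f(\zeta)=\nu_\zeta^{\otimes n}(f)$. Hoeffding's lemma and (17) give $|\nabla\bar f|^2/\bar f\le Cn\operatorname{Ent}_{\nu_\zeta^{\otimes n}}f$. Hence
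$$\operatorname{Ent}_{\tilde\pi}f=\int\operatorname{Ent}_{\nu_\zeta^{\otimes n}}f\,d\tilde\mu_n+\operatorname{Ent}_{\tilde\mu_n}\bar f\le C\int\operatorname{Ent}_{\nu_\zeta^{\otimes n}}f\,d\tilde\mu_n\le C\int\frac{|\nabla f|^2}f\,d\tilde\pi.$$
Part (i) now applies. $\square$
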